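# Staircases before learning: sharp sublinear thresholds for SGD to expose the support of a sparse function

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe, Boix-Adserà and Misiakiewicz showed that the merged-staircase property is necessary and nearly sufficient for SGD on a two-layer network to learn a sparse function on the $d$-dimensional hypercube from $O(d)$ samples. With $n=o(d)$ samples, the network predicts no better than a constant. We ask what its weights show during this period.

We prove that the relevant coordinates emerge from the noise at different polynomial scales. Each coordinate has an *order* $\kappa$, read off from the Fourier support, and all orders are finite exactly for merged staircases. For generic coefficients, the weight displacement of a coordinate of order $\kappa\ge2$ overtakes that of every irrelevant coordinate at $n\asymp d(\log d/d)^{1/(2\kappa-1)}$ with the mean-field step size. A larger step size lowers this to $n\asymp d(\log d/d)^{1/\kappa}$. Both transitions are sharp, and we determine their constants. Both layers are trained together, and the width can be any polynomial in $d$.

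Consequently, one pruning step allows generic merged staircases to be learned from polynomially fewer than $d$ samples. For binary labels, we also show that the exponent $1-1/\kappa$ is optimal for making a coordinate's weights stand out, among all methods based on slightly noisy inner products.

## 1 Introduction

Much is known about how SGD learns sparse functions once the number of samples reaches the ambient dimension. Let the target be $h(z)$, where $z$ consists of $P$ unknown coordinates of $x\in\{\pm1\}^d$. Abbe, Boix-Adserà and Misiakiewicz [ABM22] identified the condition that governs mean-field learning from $O(d)$ samples. It is the **merged-staircase property** (MSP): the monomials of $h$ can be listed so that each introduces at most one new variable.

The test error puts all generic MSP functions on the same scale $n\asymp d$. The weights could distinguish them much earlier. A weight affects the prediction only when it is of order one, but it can be seen as soon as it exceeds the irrelevant weights, which have size about $d^{-1/2}$.

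> *After how many samples do the weights of an SGD-trained network single out a given relevant coordinate?*

If $z_i$ is itself a monomial of $h$, a single gradient does this. For any other coordinate, the population gradient at initialization is $O(d^{-1/2})$, which is below the sampling noise of $o(d)$ examples. Its signal has to come from lower stairs that have not yet been learned.

We show that such a signal exists and compute when it appears. Consider three MSP functions, each with four variables and four monomials. Up to logarithmic factors, SGD exposes their supports at the following sample sizes, where $b$ is the batch size.

| Target | Step size $\asymp b/d$ | Step size $\asymp b/\sqrt{nd}$ |
|---|---|---|
| $z_1+z_1z_2+z_1z_3+z_1z_4$ | $d^{2/3}$ | $d^{1/2}$ |
| $z_1+z_1z_2+z_2z_3+z_3z_4$ | $d^{6/7}$ | $d^{3/4}$ |
| $z_1+z_1z_2+z_1z_2z_3+z_1z_2z_3z_4$ | $d^{14/15}$ | $d^{7/8}$ |

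Our subject is what ordinary training produces. An algorithm that searches over Fourier coefficients finds the support from $O(\log d)$ samples.

### 1.1 Summary of main results

Write $h=\sum_S\hat h(S)\chi_S$ with $\chi_S(z)=\prod_{i\in S}z_i$. Let $\mathcal S$ be the family of nonempty sets with $\hat h(S)\ne0$.

**Definition 1 (Order).** A *derivation* of coordinate $i$ is a finite rooted tree. Its root carries a set $S\in\mathcal S$ containing $i$, and has one subtree for each $q\in S\setminus\{i\}$, which is a derivation of $q$. The *order* $\kappa_i$ is the least number of vertices in a derivation of $i$, and is $\infty$ if there is none. Thus
$$
\kappa_i=\min_{S\in\mathcal S,\ S\ni i}\Big(1+\sum_{q\in S\setminus\{i\}}\kappa_q\Big).\tag{1}
$$
When $\kappa_i<\infty$, the sets attaining the minimum are called *tight* for $i$.

The function $h$ has the MSP exactly when all its variables have finite order. Indeed, an MSP listing derives each new variable from earlier ones, with orders at most $2^{P-1}$. Conversely, one can list a tight set for each variable by increasing order, followed by the remaining sets. The examples above have orders $(1,2,2,2)$, $(1,2,3,4)$ and $(1,2,4,8)$.

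**(1) The weights in the sublinear regime.** After training time $T$, a coordinate of order $\kappa$ carries a signal of size $T^\kappa$, against noise of size $T/\sqrt n$. We determine the amplitude of the signal and the extremes of the noise (Theorem 3).

**(2) Sharp thresholds.** For generic coefficients, the coordinate is exposed when $nT^{2\kappa-2}/\log d$ crosses an explicit constant. Below that constant we find the exponent of its rank (Corollaries 4 and 5).

**(3) MSP and sublinear support recovery.** The MSP is necessary, and generically sufficient, for the largest weight displacements to identify the support from $o(d)$ samples (Corollary 6).

**(4) Optimality.** For binary labels, no method based on slightly noisy inner products makes a coordinate stand out with a better exponent. This covers any depth, loss, step size and number of passes (Theorem 7).

Section 2 gives the setting and Sections 3–5 state these results. The longer proofs are in the appendices.

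### 1.2 Further related literature

The closest work is [ABM22]. For minimal MSP structures, the integers $\kappa_i$ and the recursion (4) below appear in its Appendices E and F. There they are small-time expansion data of the population dynamics, used to show that a kernel is nondegenerate. Its approximation of SGD requires $n\gtrsim d$ and does not resolve individual weights at the noise level.

Later work treats larger leaps [ABM23], large gradient steps [DKL+24], other losses [JMS24] and Gaussian multi-index models [TDD+24, DLB25, MW26]. Its learning guarantees for gradient descent and rotation-invariant estimators concern $n\gtrsim d$.

Barak et al. [BEG+22] proposed weight displacement as a measure of hidden progress when learning parities. You et al. [YLX+20] observed that pruning masks stabilize early in training. Vural and Erdogdu [VE24] prove guarantees for pruning by gradients evaluated at specially chosen weights. Exponents of the form $1-1/k$ also occur in the sublinear moment estimators of Kong and Valiant [KV18].

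Our proofs borrow leave-one-out trajectories, as in [MWCC20], the cavity method for spiked matrices, as in [LM19], and a decomposition due to Bauerschmidt and Bodineau [BB19].

## 2 SGD in the sublinear scaling

Let $x$ be uniform on $\{\pm1\}^d$. SGD treats the coordinates symmetrically, so we take $z=(x_1,\dots,x_P)$ and assume that $h$ depends on all $P\ge1$ of its variables. We set $\kappa_l=\infty$ for $l>P$. The network is
$$
\hat f(x)=\frac1N\sum_{j=1}^Na_j\sigma(\langle w_j,x\rangle).
$$
The matrix $W\in\mathbb R^{N\times d}$ has rows $w_j$ and columns $W_l$.

We use the batch-SGD of [ABM22], with a constant step size and no regularization. Step $k=0,\dots,k_0-1$ uses the samples $kb<s\le(k+1)b$:
$$
\begin{aligned}
a_j^{k+1}&=a_j^k+\frac\eta b\sum_s\big(y_s-\hat f^k(x_s)\big)\sigma(\langle w_j^k,x_s\rangle),\\
w_j^{k+1}&=w_j^k+\frac\eta b\sum_s\big(y_s-\hat f^k(x_s)\big)a_j^k\sigma'(\langle w_j^k,x_s\rangle)\,x_s .
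\end{aligned}\tag{bSGD}
$$
The number of samples is $n=k_0b$. Define
$$
T=\eta k_0,\qquad \nu=T/\sqrt n,\qquad \tau=\nu\sqrt d .
$$
These are the training time, the noise accumulated by one weight, and the noise accumulated by one neuron.

We let $d\to\infty$. The constant $K\ge2$, the activation, the law of $(z,y)$ and the law of the rescaled initial weights are fixed.

- **A0.** *(Activation)* The function $\sigma$ and its first $P+3$ derivatives are continuous and bounded by $K$. Put $m_r=\mathbb E\sigma^{(r)}(G)$ for $G\sim\mathsf N(0,s_0^2)$, with $s_0$ from A2. We assume $m_1\ne0$.
- **A1.** *(Data)* The samples are i.i.d. and $|y|\le K$. The law of $y$ given $x$ depends only on $z$, and $\mathbb E[y\mid z]=h(z)$.
- **A2.** *(Initialization)* The entries of $\sqrt d\,W^0$ are i.i.d., symmetric and sub-Gaussian, with variance $s_0^2\ge0$. The vector $a=a^0$ satisfies $\max_j|a_j|\le K$ and $N^{-1}\sum_j|a_j|\ge1/K$. If it is drawn independently at random, we condition on it.
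- **A3.** *(Scaling)* We have $d^{1/K}\le n=o(d)$, $\ N\le d^K$, $\ b=o(n)$ and $0<\tau\le K$.

The bound on $\tau$ keeps the preactivations of order one, and it implies $T\to0$. It allows the mean-field step size $\eta\asymp b/d$ and all larger ones up to order $b/\sqrt{nd}$.

For $v\in\mathbb R^N$, write $\|v\|_N=\|v\|_2/\sqrt N$.

**Definition 2 (Exposure).** The *displacement* of coordinate $l$ is $\rho_l=\|W_l^{k_0}-W_l^0\|_N$. The *rank* of a relevant coordinate $i$ is
$$
\operatorname{rk}(i)=\#\{l>P:\rho_l\ge\rho_i\}.
$$
The coordinate is *exposed* if its rank is zero.

The sufficiency theorems of [ABM22] take $W^0=0$. In that case $\rho_l$ is the score used in magnitude pruning. Below, "whp" means with probability tending to one.

## 3 Limiting dynamics and the size of the weights

**Noise.** For a positive semidefinite $N\times N$ matrix $Q$, let $\mathbb E_Q$ denote expectation over $G\sim\mathsf N(0,Q)$ and an *independent* label $y$. Define
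$$
g_j^0(y,v)=\Big(y-\frac1N\sum_{j'}a_{j'}\sigma(v_{j'})\Big)a_j\sigma'(v_j),\qquad
\Gamma(Q)=\mathbb E_Q\big[g^0(y,G)g^0(y,G)^{\mathsf T}\big].
$$
Let $t\in[0,1]$ be the fraction of the samples used. The Gram matrix of the neurons will follow
$$
\dot Q(t)=\tau^2\,\Gamma(Q(t)),\qquad Q(0)=s_0^2I.\tag{2}
$$
This is the noise correction familiar from high-dimensional limits of SGD [BGJ22]. Here it is the only term of order one. Set
$$
\Sigma=\frac1N\int_0^1\Gamma(Q(t))\,dt,\qquad \lambda=\|\Sigma\|_{\rm op}.
$$

**Signal.** For $\kappa_i<\infty$, define $\theta_i(t)\in\mathbb R^N$ by $\theta_i(0)=0$ and
$$
\dot\theta_{ji}(t)=a_j\sum_{S\text{ tight for }i}\hat h(S)\,\mathbb E_{Q(t)}\big[\sigma^{(|S|)}(G_j)\big]\prod_{q\in S\setminus\{i\}}\theta_{jq}(t).\tag{3}
$$
The right side involves only coordinates of smaller order, so the system is solved by successive integration.

**Theorem 3.** *Assume A0–A3. Then $\lambda\asymp1$, and the following hold.*

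*(a) For every $i\le P$,*
$$
\rho_i=T^{\kappa_i}\big(\|\theta_i(1)\|_N+o_{\mathbb P}(1)\big)+o_{\mathbb P}\big(\nu\sqrt{\log d}\big),
$$
*where the first term is absent if $\kappa_i=\infty$.*

*(b) Fix $\gamma>0$. The number of $l>P$ with $\rho_l\ge\nu\sqrt{2\gamma\lambda\log d}$ is $d^{1-\gamma+o_{\mathbb P}(1)}$ if $\gamma<1$. It is zero whp if $\gamma>1$.*

*(c) The test error satisfies $\mathbb E_x(h(z)-\hat f^{k_0}(x))^2\ge\operatorname{Var}(h)-o_{\mathbb P}(1)$.*

**Proof ideas.** A monomial $\chi_S$ pushes column $i\in S$ at a rate proportional to the product of the other columns in $S$. Integrating over time contributes a factor $T$, which gives the recursion (1). Errors in the lower columns also acquire this factor, so they stay below the noise of column $i$.

The irrelevant columns interact through the preactivations. To find their extremes, we delete a block of about $d/\log^2d$ input coordinates and train again. The block is small enough that the run hardly changes, and large enough to have the same extremes to leading order. The details are in Appendix A.

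## 4 Necessary and sufficient conditions for exposure

**Necessity.** Parts (a) and (b) immediately give a lower bound for every target.

**Corollary 4.** *Assume A0–A3. If $\kappa_i=\infty$, or if $nT^{2\kappa_i-2}=o(\log d)$, then $\operatorname{rk}(i)=d^{1-o_{\mathbb P}(1)}$. In particular, this holds for all admissible hyperparameters when $n=o\big(d(\log d/d)^{1/\kappa_i}\big)$.*

**Nondegenerate coordinates.** Several tight sets can cancel. For $h=z_1+z_2+z_1z_3-z_2z_3$, equation (3) gives $\theta_3\equiv0$. To exclude this, define recursively
$$
c_i=\frac1{\kappa_i}\sum_{S\text{ tight for }i}\hat h(S)\,m_{|S|}\prod_{q\in S\setminus\{i\}}c_q .\tag{4}
$$
This is a nonzero polynomial, with nonnegative coefficients, in the variables $\hat h(S)m_{|S|}$.

Suppose that $m_1,\dots,m_P\ne0$, as holds for $\sigma(x)=\sin(x+\pi/4)$. Then $c_i\ne0$ for Lebesgue-almost every choice of Fourier coefficients on $\mathcal S$. If each variable has a unique tight set, then $c_i\neq0$ for all nonzero coefficients. This covers the vanilla staircases, where $\kappa_i=2^{i-1}$, and all three examples in the table.

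**Corollary 5 (Sharp threshold).** *Assume A0–A3, $\kappa_i<\infty$ and $c_i\neq0$. There is a constant $\tau_0>0$ such that, for $\tau\le\tau_0$, we have $\|\theta_i(1)\|_N\asymp1$. For such $\tau$, put*
$$
\gamma_i=\frac{nT^{2\kappa_i-2}\,\|\theta_i(1)\|_N^2}{2\lambda\log d}.
$$
*If $\gamma_i\to\gamma<1$, then $\operatorname{rk}(i)=d^{1-\gamma+o_{\mathbb P}(1)}$. If $\liminf\gamma_i>1$, then $i$ is exposed whp.*

*Proof.* The entries of $\Gamma$ are bounded, so $Q_{jj}(t)=s_0^2+O(\tau^2)$. Hence $\mathbb E_{Q(t)}\sigma^{(r)}(G_j)=m_r+O(\tau^2)$ for $r\le P$. Induction on the order in (3) gives
$$
\theta_{ji}(t)=c_i(a_jt)^{\kappa_i}+O(\tau^2).
$$
By A2 and Jensen's inequality, $\|\theta_i(1)\|_N\ge|c_i|K^{-\kappa_i}-O(\tau^2)$. Now compare parts (a) and (b) of Theorem 3. ∎

**Two step sizes.** Let $\kappa=\kappa_i\ge2$. With $\eta=b/d$ we have $T=n/d$, so the transition occurs at $n\asymp d(\log d/d)^{1/(2\kappa-1)}$. This step size does not depend on $n$. A single run therefore exposes the coordinates in increasing order of $\kappa_i$.

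The constant is explicit. If $W^0=0$, the $a_j$ are i.i.d. uniform on $[-1,1]$ and $N\to\infty$, the transition is at
$$
n^{2\kappa-1}=(1+o(1))\,\frac{2(2\kappa+1)\,\mathbb E[y^2]\,\sigma'(0)^2}{3c_i^2}\;d^{2\kappa-2}\log d .
$$
With $\eta=\tau b/\sqrt{nd}$ and fixed $\tau\le\tau_0$, it is at
$$
n^{\kappa}=(1+o(1))\,\frac{2\lambda}{\tau^{2\kappa-2}\|\theta_i(1)\|_N^2}\;d^{\kappa-1}\log d .
$$

The order is not the number of rounds needed to reach a variable. In $z_1+z_2+z_3+z_1z_2z_3z_4+z_1z_5+z_5z_6$, variable $4$ is reached in two rounds and variable $6$ in three. Yet $\kappa_4=4$ and $\kappa_6=3$, so variable $6$ is exposed polynomially earlier.

Applying Corollaries 4 and 5 to all coordinates gives the following.

**Corollary 6 (Support recovery).** *Assume A0–A3, and keep the $P$ coordinates with the largest displacements.*

*(a) If $h$ does not have the MSP, the selected set is wrong whp.*

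*(b) Suppose that $h$ has the MSP, all $c_i\ne0$, and $\kappa=\max_{i\le P}\kappa_i\ge2$. For each small enough fixed $\tau$ there is a constant $C$ such that the selected set is correct whp when $n\ge Cd(\log d/d)^{1/\kappa}$.*

Once the support is known, a number of further samples independent of $d$ learns $h$ to any fixed accuracy. One can, for instance, average the labels over each of the $2^P$ patterns. Thus training and pruning learn $z_1+z_2+z_1z_3+z_2z_4$ from $O(\sqrt{d\log d})$ samples. By [ABM22, Section 4], this function is not even strongly $O(d)$-SGD-learnable without pruning.

## 5 A lower bound for inner-product methods

Could more passes, larger steps or another architecture improve the exponent? Let $X\in\{\pm1\}^{n\times d}$ have rows $x_s$. A fully connected first layer trained by gradient descent from $W^0=0$ always has the form $W=\Phi X$. The coefficient matrix $\Phi$ is computed from the labels and the inner products $\langle x_s,x_{s'}\rangle$. This holds for any depth, width, loss, momentum and number of passes.

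The inner products of distinct samples have size $\sqrt d$. Call a method a *$\delta$-noisy inner-product method* if it outputs $W=\Phi X$, where $\Phi\ne0$ is an arbitrary, possibly randomized, function of the labels and of
$$
H_{ss'}=\langle x_s,x_{s'}\rangle+\delta\sqrt d\,\varepsilon_{ss'},\qquad s<s'.
$$
Here the $\varepsilon_{ss'}$ are independent standard Gaussians.

The *prominence* of coordinate $i$ is $\Pi_i=\|W_i\|_2^2/\|\Phi\|_F^2$. For $n=o(d)$, the denominator equals $(1+o_{\mathbb P}(1))\|W\|_F^2/d$. So $\Pi_i$ compares column $i$ with the average column.

A general method can transform the labels. Let $\mathcal S^*$ consist of the nonempty $S$ for which $\mathbb E[\chi_S(z)\mid y]$ is not almost surely zero. These are the SQ-detectable sets of [JMS24]. Let $\kappa_i^*$ be the orders computed from $\mathcal S^*$. For labels in $\{\pm1\}$ we have $\mathcal S^*=\mathcal S$, and hence $\kappa_i^*=\kappa_i$.

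**Theorem 7.** *Assume A1. There are $c,C>0$, depending only on $P$, with the following property. If $\beta:=n/(\delta^2d)\le c$, then every $\delta$-noisy inner-product method satisfies*
$$
\mathbb E\,\Pi_i\le C\big(1+n\beta^{\kappa_i^*-1}\big),\qquad i\le P,
$$
*where $\beta^\infty=0$.*

For binary labels, SGD matches this bound. Let $\delta\to0$ arbitrarily slowly, and run (bSGD) from $W^0=0$ using the noisy inner products. Appendix A proves Theorem 3 for this version too. Its coefficient matrix satisfies $\|\Phi\|_F^2\le CN\nu^2$. So if $c_i\neq0$ and $\tau\le\tau_0$ is fixed, then whp
$$
\Pi_i\ \gtrsim\ n(n/d)^{\kappa_i-1}
$$
whenever the right side is at least $\log d$. The two bounds differ only by the arbitrarily slowly growing factor $\delta^{-2(\kappa_i-1)}$.

## 6 Conclusion and future directions

Generic merged staircases all take order $d$ samples to learn, but they form an infinite hierarchy below that scale. The level of a coordinate is the size of its smallest derivation. SGD exposes the coordinate at a sharp threshold determined by this size, while the network still predicts no better than a constant.

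Three questions remain open. First, when the tight sets cancel, we show that the coordinate is late but do not determine when it appears. Second, Theorem 7 needs noise in the inner products. It also bounds prominence, so it does not exclude ranking the columns of a very wide matrix by small relative differences. Third, $P$ is fixed throughout. For the vanilla staircase, the factor $d^{1/2^{P-1}}$ saved in sample size becomes constant near $P=\log_2\log d$, and it would be interesting to describe that crossover.

## Appendix A. Proof of Theorem 3

Constants $C$ do not depend on $d,N,n,b,\eta$. Terms $o(1)$ have deterministic bounds, uniform in all indices. Every union bound is over polynomially many events in $d$. We use the convention $T^\infty=0$.

### A.1 Preliminaries

Write $\mathbb E_s$ for expectation given everything before sample $s$. When $s$ and $k$ appear together in a formula about one sample, $k$ is the step that uses it.

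We allow the preactivation vector to be $v_s=W^kx_s+\xi_s$. Here $\xi_s$ is independent of $(x_s,y_s)$ under $\mathbb E_s$, and $\mathbb E_s\xi_{sj}^2=o(1)$. Plain SGD is the case $\xi_s=0$. The weights are
$$
W^k=W^0+\frac Tn\sum_{s\le kb}g_sx_s^{\mathsf T},\tag{5}
$$
where $g_s=y_sA^k(v_s)-B^k(v_s)$ and
$$
A_j^k(v)=a_j^k\sigma'(v_j),\qquad B_j^k(v)=A_j^k(v)\,\frac1N\sum_{j'}a_{j'}^k\sigma(v_{j'}).
$$

For $\phi:\mathbb R^N\to\mathbb R$, define
$$
[\phi]_r=\max_{0\le r'\le r}\ \sum_{j_1,\dots,j_{r'}}\|\partial_{j_1}\cdots\partial_{j_{r'}}\phi\|_\infty .
$$
Then $|D^r\phi[v_1,\dots,v_r]|\le[\phi]_r\prod_m\|v_m\|_\infty$ and $[\phi\psi]_r\le2^r[\phi]_r[\psi]_r$.

One step changes $a_j^k$ by at most $C\eta(1+\|a^k\|_\infty)$. Grönwall's inequality gives $\|a^k-a^0\|_\infty\le CT$. Therefore
$$
[A_j^k]_{P+2}+[B_j^k]_{P+2}\le C,\qquad [A_j^k-A_j^0]_{P+2}+[B_j^k-B_j^0]_{P+2}\le CT.\tag{6}
$$
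In particular $\|g_s\|_\infty\le C$. The noisy run of Section 5 has $\xi_s=\frac Tn\delta\sqrt d\sum_{s'\le kb}g_{s'}\varepsilon_{s's}$. Its entries have conditional variance at most $C\delta^2$, so it meets our assumption.

Gaussian interpolation gives
$$
|\mathbb E_Q\phi(G)-\mathbb E_{Q'}\phi(G)|\le[\phi]_2\,\|Q-Q'\|_{\max}.\tag{7}
$$
So $\Gamma$ is bounded and Lipschitz in the maximum-entry norm, uniformly in $N$. Its values are positive semidefinite, and Picard iteration gives a unique solution of (2). The functions $\theta_{ji}$ and $\dot\theta_{ji}$ are uniformly bounded and Lipschitz.

We have $\lambda\le\operatorname{tr}\Sigma\le C$. Since $y$ is independent of $G$,
$$
\Gamma(Q)\succeq\operatorname{Var}(y)\,\mathbb E_Q[A^0]\,\mathbb E_Q[A^0]^{\mathsf T}.
$$
Testing against $\operatorname{sgn}(a)/\sqrt N$ gives
$$
\lambda\ge\operatorname{Var}(y)\int_0^1\Big(\frac1N\sum_j|a_j|\,\mathbb E_{Q(t)}\sigma'(G_j)\Big)^2dt .
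$$
This is bounded below, because $\mathbb E_{Q(t)}\sigma'(G_j)=m_1+O(t)$. Thus $\lambda\asymp1$.

Two further facts are used in both appendices. First, let $\tilde x$ be $x$ with the coordinates in a set $U$ replaced by independent uniform variables on $[-1,1]$. The fundamental theorem of calculus, applied in each of these coordinates, gives
$$
\mathbb E[\chi_U(x)F(x)]=\mathbb E\Big[\Big(\prod_{q\in U}\partial_q\Big)F(\tilde x)\Big].\tag{8}
$$
Second, for all $S\in\mathcal S\cup\{\emptyset\}$ and all $l$,
$$
1+\sum_{q\in S\triangle\{l\}}\kappa_q\ge\kappa_l .\tag{9}
$$
This follows from (1) if $l\in S$, and otherwise $l$ itself occurs in the sum. For finite $\kappa_l$, equality holds only when $S$ is tight for $l$.

### A.2 An upper bound on every column

Put $D_s=\mathbb E_s[g_sx_s^{\mathsf T}]$ and decompose
$$
W^k=W^0+M^k+R^k,\qquad R^k=\frac Tn\sum_{s\le kb}D_s .
$$
Each entry of $M^k$ is a martingale with at most $n$ increments of size $CT/n$. Let $\zeta=\sqrt{\log d/d}$, and note that
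$$
T\zeta=\sqrt{n/d}\;\nu\sqrt{\log d}=o\big(\nu\sqrt{\log d}\big).\tag{10}
$$

**Lemma 8.** *Whp, $u_l:=\max_k\|W_l^k\|_\infty\le C(\zeta+T^{\kappa_l})$ for all $l\le d$. Moreover, $\max_k\|R_l^k\|_\infty\le CT\zeta$ whenever $\kappa_l=\infty$.*

*Proof.* By sub-Gaussian tails and Azuma's inequality, whp all entries of $W^0$ and of every $M^k$ are at most $C\zeta$ in absolute value. On this event $u_l\le C(\zeta+T)\le1$.

Column $l$ of the drift is
$$
D_{s,l}=\sum_S\hat h(S)\,\mathbb E_s\big[\chi_{S\triangle\{l\}}(x_s)A^k(v_s)\big]-\mathbb E_s\big[x_{sl}B^k(v_s)\big].\tag{11}
$$
Apply (8) conditionally on $\xi_s$, and use (6). This gives
$$
\|D_{s,l}\|_\infty\le C\sum_{S\in\mathcal S\cup\{\emptyset\}}\ \prod_{q\in S\triangle\{l\}}u_q,\qquad u_l\le C\zeta+T\max_s\|D_{s,l}\|_\infty .\tag{12}
$$

If $\kappa_l=\infty$, then by (9) each product contains a coordinate of infinite order. The maximum $u_*$ over such coordinates therefore satisfies $u_*\le C\zeta+CTu_*$. Since $T\to0$, we get $u_*\le C\zeta$, and both claims follow for these coordinates.

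For the others, we prove $u_l\le C_r(\zeta+T^{\min(\kappa_l,r)})$ by induction on $r$. The case $r=0$ is $u_l\le1$. The inductive step follows from (12), because (9) implies
$$
1+\sum_{q\in S\triangle\{l\}}\min(\kappa_q,r)\ge\min(\kappa_l,r+1).
$$
Take $r=2^{P-1}$. ∎

Deleting the first $P$ columns changes $\hat f^{k_0}$ by $O(T+\zeta)$ uniformly, and leaves a function independent of $z$. This proves Theorem 3(c).

### A.3 The covariance of the preactivations

**Lemma 9.** *Whp, the following hold. Entrywise, $\frac1n\sum_sg_sg_s^{\mathsf T}=N\Sigma+o(1)$. Also, uniformly over $s$, $\omega\in[-1,1]^P$ and $\phi$ with $[\phi]_3\le C$,*
$$
\mathbb E_s\,\phi\big(W^k(\omega,x_{s,P+1},\dots,x_{s,d})+\xi_s\big)=\mathbb E_{Q(k/k_0)}\phi(G)+o(1).\tag{13}
$$

*Proof.* Put $Q^k=W^k(W^k)^{\mathsf T}$. We first prove (13) with $Q^k$ in place of $Q(k/k_0)$, on the event of Lemma 8.

Removing $\xi_s$ and the first $P$ columns costs $o(1)$. Next, replace the remaining signs by standard Gaussians one at a time. The first two moments match, so Taylor's formula bounds the total error by $C\sum_{l>P}u_l^3\le Cd\zeta^3=o(1)$. The resulting covariance is within $O((T+\zeta)^2)$ of $Q^k$ entrywise, and (7) applies.

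Conditioning on $(z_s,y_s)$ and using (6), we obtain $\mathbb E_s[g_sg_s^{\mathsf T}]=\Gamma(Q^k)+o(1)$ entrywise. Since $\log d=o(n)$, Azuma's inequality gives, whp and for all $k$,
$$
\frac1n\sum_{s\le kb}g_sg_s^{\mathsf T}=\frac1{k_0}\sum_{k'<k}\Gamma(Q^{k'})+o(1).\tag{14}
$$

Whp we also have $\|XX^{\mathsf T}/d-I\|_{\rm op}\le C\sqrt{n/d}$ [Ver18, Theorem 4.6.1]. Bernstein's inequality gives $Q^0=s_0^2I+o(1)$ entrywise and $\max_j\|Xw_j^0\|_2^2\le Cn$.

Expand $Q^k$ using (5). The cross terms with $W^0$ are $O(T)$ by Cauchy–Schwarz. Since $T^2d/n=\tau^2$, we get
$$
Q^k=s_0^2I+\frac{\tau^2}n\sum_{s\le kb}g_sg_s^{\mathsf T}+o(1).
$$
Together with (14), this is an Euler scheme for (2) with total error $o(1)$. As $k_0\to\infty$, Grönwall's inequality gives $\max_k\|Q^k-Q(k/k_0)\|_{\max}=o(1)$. Both claims now follow from (7) and (14). ∎

### A.4 The relevant columns

**Lemma 10.** *Whp, for all $i$ with $\kappa_i<\infty$ and all $k$, entrywise,*
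$$
R_i^k=T^{\kappa_i}\big(\theta_i(k/k_0)+o(1)\big)+O(T\zeta).
$$

*Proof.* We use induction on $\kappa_i$. By (9) and Lemma 8, all terms of (11) other than the tight sets contribute $O(T^{\kappa_i}+\zeta)$ to $D_{s,i}$.

Let $S$ be tight, and put $U=S\setminus\{i\}$ and $t=k/k_0$. By (8),
$$
\mathbb E_s\big[\chi_U(x_s)A_j^k(v_s)\big]=\mathbb E_s\,D^{|U|}A_j^k(W^k\tilde x_s+\xi_s)\big[W_q^k:q\in U\big].
$$
Every $q\in U$ has smaller order than $i$, so $W_q^k=T^{\kappa_q}(\theta_q(t)+o(1))+O(\zeta)$. These orders sum to $\kappa_i-1$.

Substitute these expressions and replace $A^k$ by $A^0$ using (6). Then apply (13), which is allowed because $|U|+3\le P+2$. The expectation becomes
$$
T^{\kappa_i-1}\Big(a_j\,\mathbb E_{Q(t)}\big[\sigma^{(|S|)}(G_j)\big]\prod_{q\in U}\theta_{jq}(t)+o(1)\Big)+O(\zeta).
$$
This includes the base case $U=\emptyset$. Hence $D_{s,i}=T^{\kappa_i-1}(\dot\theta_i(t)+o(1))+O(\zeta)$, and summing over the samples proves the lemma. ∎

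We have $\mathbb E\|M_i^{k_0}\|_N^2\le C\nu^2$. Lemmas 8 and 10, together with (10), therefore prove Theorem 3(a).

### A.5 The irrelevant columns

Partition $\{P+1,\dots,d\}$ into blocks whose sizes lie between $d/\log^2d$ and $2d/\log^2d$. Fix a block $J$, and let $x_s'$ be $x_s$ with the entries in $J$ set to zero.

Define an auxiliary run. It starts from the matrix $V^0$ obtained from $W^0$ by setting the columns in $J$ to zero, and follows
$$
g_s'=g^0(y_s,V^kx_s'),\qquad V^{k+1}=V^k+\frac Tn\sum_{kb<s\le(k+1)b}g_s'(x_s')^{\mathsf T}.
$$
The whole sequence $(g_s')_{s\le n}$ is independent of the signs $(x_{sl})_{s\le n,\,l\in J}$. For $l\in J$, set
$$
U_l=\frac1{\sqrt{nN}}\sum_{s\le n}g_s'x_{sl},\qquad \Sigma_J=\frac1{nN}\sum_{s\le n}g_s'(g_s')^{\mathsf T}.
$$

**Lemma 11.** *Whp, for all blocks $J$ and all $l\in J$,*
$$
\rho_l/\nu=\|U_l\|_2+o\big(\sqrt{\log d}\big),\qquad \|\Sigma_J-\Sigma\|_{\rm op}=o(1).
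$$

*Proof.* Let $e_k$ be the largest squared Euclidean norm of a row of $W^k-V^k$. Since $V^kx_s'=V^kx_s$, Minkowski's inequality and (6) give
$$
\mathbb E_s(g_{sj}-g_{sj}')^2\le Ce_k+o(1).\tag{15}
$$
By Lemma 8, the columns in $J$ contribute at most $C|J|\zeta^2=o(1)$ to $e_k$. For the other columns, use $\|X\|_{\rm op}^2\le2d$. Then Azuma's inequality and (15) give, whp and for all $J$ and $k$,
$$
e_k\le o(1)+\frac{2\tau^2}n\max_j\sum_{s\le kb}(g_{sj}-g_{sj}')^2\le o(1)+\frac C{k_0}\sum_{k'<k}e_{k'} .
$$
By Grönwall's inequality, $\max_ke_k=o(1)$, and hence $\max_j\frac1n\sum_s(g_{sj}-g_{sj}')^2=o(1)$. By Lemma 9, the entries of $\Sigma_J-\Sigma$ are then $o(1/N)$. This proves the second claim.

For $l\in J$ we have $\mathbb E_s[g_s'x_{sl}]=0$. So
$$
M_{jl}^{k_0}-\frac Tn\sum_sg_{sj}'x_{sl}
$$
is a sum of martingale differences bounded by $C\nu/\sqrt n$. By (15), its predictable variance is $o(\nu^2)$ on the event above.

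Freedman's inequality [Fre75] states that a martingale with increments bounded by $L$ reaches absolute value $t$, with predictable variance at most $v$, with probability at most $2\exp(-t^2/(2v+2Lt))$. A union bound shows that whp all these sums are $o(\nu\sqrt{\log d})$. The drift $R_l^{k_0}$ is of the same negligible size by Lemma 8 and (10). ∎

*Proof of Theorem 3(b).* Fix $J$ and condition on $(g_s')$, on the event that $\lambda_J:=\|\Sigma_J\|_{\rm op}=\lambda+o(1)$. The vectors $U_l$, $l\in J$, are then i.i.d. We claim that
$$
\mathbb P\big(\|U_l\|_2^2\ge2\gamma\lambda\log d\big)=d^{-\gamma+o(1)}.\tag{16}
$$

For the upper bound, let $G$ be an independent standard Gaussian vector and let $0<\alpha<1/\lambda_J$. Using $\cosh t\le e^{t^2/2}$,
$$
\mathbb Ee^{\alpha\|U_l\|_2^2/2}=\mathbb Ee^{\sqrt\alpha\langle G,U_l\rangle}\le\det(I-\alpha\Sigma_J)^{-1/2}\le\exp\Big(\frac{\alpha\operatorname{tr}\Sigma_J}{2(1-\alpha\lambda_J)}\Big).
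$$
The trace is bounded. Take $\alpha=(1-\epsilon)/\lambda_J$, apply Markov's inequality, and let $\epsilon\to0$.

For the lower bound, project $U_l$ on a top eigenvector of $\Sigma_J$. The result is a sum of independent centered variables bounded by $L=C/\sqrt n$, with total variance $v=\lambda_J$. Kolmogorov's converse exponential inequality [LT91, Lemma 8.1] states that such a sum exceeds $t$ with probability at least $\exp(-(1+o(1))t^2/(2v))$, provided that $t^2/v\to\infty$ and $tL/v\to0$. Both conditions hold for $t=\sqrt{2\gamma\lambda\log d}$. This proves (16).

For $\gamma<1$, the number of exceedances in one block is binomial with mean $d^{1-\gamma+o(1)}$, so it is at least half its mean whp. For every $\gamma$, the expected total over the blocks with $\lambda_J=\lambda+o(1)$ is at most $d^{1-\gamma+o(1)}$, and whp these are all the blocks. Markov's inequality gives the upper bound on the count, and shows that it vanishes whp for $\gamma>1$.

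Applying these conclusions with $\gamma\pm\epsilon$ absorbs the error in Lemma 11. ∎

## Appendix B. Proof of Theorem 7

In this appendix, constants depend only on $P$ and on their subscripts. Put $\mu=1/(\delta^2d)$, so that $\beta=n\mu\le c\le1$.

Reveal to the method the irrelevant coordinates of all samples. They are independent of the relevant coordinates, the labels and the noise. After subtracting their contribution, the informative observations are the labels and
$$
Y_{ss'}=\sqrt\mu\,\langle z_s,z_{s'}\rangle+\varepsilon_{ss'},\qquad s<s'.
$$

For $n'\le n$, let $Z\in\{\pm1\}^{n'\times P}$ have rows $z_1,\dots,z_{n'}$ and columns $Z_q$. Consider its posterior law given the observations on these $n'$ samples. Let $\bar Z$ be the posterior mean and $\Lambda$ the operator norm of the posterior covariance. Set
$$
u_q=u_q^{(n')}=\sqrt\mu\,\|\bar Z_q\|_2\le1 .
$$
For $n'=n$ we have $W_i=\Phi Z_i$. Conditioning on the observations gives
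$$
\mathbb E\,\Pi_i\le\mathbb E\Lambda+\mu^{-1}\mathbb Eu_i^2 .\tag{17}
$$
We show that $\Lambda$ has bounded moments, and that the $u_q$ obey the recursion (12) with $\sqrt\beta$ in place of $T$.

### B.1 The posterior covariance

**Lemma 12.** *If $c$ is small enough, then $\mathbb E\Lambda^p\le C_p$ for all $p\ge1$ and $n'\le n$.*

*Proof.* We use the decomposition of [BB19]. Put $\varphi_s=(z_s,z_s\otimes z_s)$, whose squared norm is the constant $L=P+P^2$. The posterior is the product of the laws of $z_s$ given $y_s$, tilted by
$$
\exp\sum_{s<s'}\Big(\sqrt\mu\,Y_{ss'}\langle z_s,z_{s'}\rangle-\frac\mu2\langle z_s,z_{s'}\rangle^2\Big)=\exp\big(\tfrac12\varphi^{\mathsf T}J\varphi\big).
$$
Here $\|J\|_{\rm op}\le C\beta+\sqrt\mu\,\|\varepsilon\|_{\rm op}$, where $\varepsilon$ is the symmetric noise matrix with zero diagonal.

With probability at least $1-Ce^{-n}$ we have $\|\varepsilon\|_{\rm op}\le C\sqrt n$ [Ver18, Corollary 4.4.8]. On this event, $\|J\|_{\rm op}\le1/(8L)$ for small $c$. Adding $I/(4L)$ to $J$ does not change the law, so we may assume $0\prec J\preceq I/(2L)$.

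Given $\varphi$, draw $\psi\sim\mathsf N(J\varphi,J)$. Let $F$ be the log-Laplace transform of the untilted product law. Given $\psi$, the $\varphi_s$ are independent, with mean $\nabla F(\psi)$ and covariance $\nabla^2F(\psi)\preceq LI$.

The density of $\psi$ is proportional to $\exp(F(\psi)-\frac12\psi^{\mathsf T}J^{-1}\psi)$, which is $L$-strongly log-concave. By the Brascamp–Lieb inequality, an $L$-Lipschitz function of $\psi$ has variance at most $L$. The law of total variance gives $\Lambda\le2L$.

On the exceptional event, use $\Lambda\le nP$. ∎

### B.2 Adding one sample

**Lemma 13.** *For $p\ge2$, $n'<n$ and $i\le P$,*
$$
\big\|u_i^{(n'+1)}\big\|_{L^p}\le C_p\sqrt\beta\,\bigg(\sqrt\mu+\sum_{S\in\mathcal S^*\cup\{\emptyset\}}\Big\|\prod_{q\in S\triangle\{i\}}u_q^{(n')}\Big\|_{L^p}\bigg).
$$

*Proof.* Condition on the observations for $n'$ samples, and write $\mathbb E_{\rm post}$ for posterior expectation. A new sample $(z,y)$ supplies its label and a row $Y'\sim\mathsf N(\sqrt\mu Zz,I)$.

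Put $e_v(Y')=\exp(\langle v,Y'\rangle-\|v\|_2^2/2)$. Given $z$, the density of $Y'$ relative to the standard Gaussian law $\mathsf g$ is
$$
\mathcal L_z=\mathbb E_{\rm post}\,e_{\sqrt\mu Zz},\qquad\text{where }\ \|\sqrt\mu Zz\|_2\le P.
$$
Let $\hat{\mathcal L}(U)=\mathbb E_z[\chi_U(z)\mathcal L_z]$, with $z$ uniform, and let $\pi_S=\mathbb E[\chi_S(z)\mid y]\in[-1,1]$. By Bayes' rule, the posterior mean of the new $z_i$ is
$$
\bar z_i=\frac1{\mathcal D}\sum_{S\in\mathcal S^*\cup\{\emptyset\}}\pi_S\,\hat{\mathcal L}(S\triangle\{i\}),\qquad \mathcal D=\sum_z\mathbb P(z\mid y)\,\mathcal L_z .\tag{18}
$$

**Step 1. The numerator.** The Gaussian noise operator with correlation $\varrho$ maps $e_v$ to $e_{\varrho v}$. It is a contraction from $L^2(\mathsf g)$ to $L^{2p}(\mathsf g)$ when $\varrho^2=1/(2p-1)$ [Nel73]. Also $\mathbb E_{\mathsf g}[e_ve_{v'}]=e^{\langle v,v'\rangle}$. Hence, for independent posterior samples $Z,Z'$,
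$$
\|\hat{\mathcal L}(U)\|_{L^{2p}(\mathsf g)}^2\le\mathbb E_{\rm post}\Psi_U(\mu Z^{\mathsf T}Z'),\qquad
\Psi_U(R)=\mathbb E_{z,z'}\Big[\chi_U(z)\chi_U(z')\,e^{(2p-1)z^{\mathsf T}Rz'}\Big].
$$

The matrix $\mu Z^{\mathsf T}Z'$ has entries in $[-1,1]$ and posterior mean $\mu\bar Z^{\mathsf T}\bar Z$. Conditioning first on $Z'$ shows that each entry has posterior variance at most $2\mu^2n\Lambda\le2\mu\Lambda$. In the Taylor expansion about the mean, the linear term averages to zero. Thus
$$
\mathbb E_{\rm post}\Psi_U(\mu Z^{\mathsf T}Z')\le\Psi_U(\mu\bar Z^{\mathsf T}\bar Z)+C_p\mu\Lambda .
$$

Apply (8) to the first term, in the $2|U|$ variables $z_q,z_q'$ with $q\in U$. This differentiates the function $(v,v')\mapsto e^{(2p-1)\langle v,v'\rangle}$ on $\|v\|_2,\|v'\|_2\le P$, in directions $\sqrt\mu\bar Z_q$ of length $u_q$. Its derivatives there have operator norms bounded independently of the dimension. We conclude that
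$$
\|\hat{\mathcal L}(U)\|_{L^{2p}(\mathsf g)}\le C_p\Big(\prod_{q\in U}u_q+\sqrt{\mu\Lambda}\Big).\tag{19}
$$

**Step 2. The denominator.** The function $\mathcal D$ is a mixture of functions $e_v$ with $\|v\|_2\le P$. Jensen's inequality gives $\mathbb E_{\mathsf g}\mathcal D^{2-2p}\le C_p$.

It is also the conditional density of $Y'$ given $y$. If $\mathcal N$ is the numerator in (18), the conditional $p$-th absolute moment of $\bar z_i$ is therefore
$$
\mathbb E_{\mathsf g}\big[|\mathcal N|^p\mathcal D^{1-p}\big]\le C_p\|\mathcal N\|_{L^{2p}(\mathsf g)}^p,
$$
by Cauchy–Schwarz. Insert (19), average over the earlier observations, and use Lemma 12. This bounds $\|\bar z_i\|_{L^p}$ by $C_p$ times the bracket in the statement.

**Step 3. Summing over samples.** The $n'+1$ samples are exchangeable. Minkowski's inequality gives
$$
\|u_i^{(n'+1)}\|_{L^p}^2\le\mu(n'+1)\|\bar z_i\|_{L^p}^2\le\beta\|\bar z_i\|_{L^p}^2 .\qquad∎
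$$

### B.3 Concluding the proof

Let $\mathsf u_i(p)=\max_{n'\le n}\|u_i^{(n')}\|_{L^p}$, with $u_i^{(0)}=0$. Inequality (9) holds for $\mathcal S^*$ and $\kappa^*$.

If $\kappa_i^*=\infty$, every product in Lemma 13 contains a coordinate of infinite order, and its other factors are at most one. The maximum $\mathsf u_*$ of $\mathsf u_i(2)$ over these coordinates satisfies $\mathsf u_*\le C\sqrt\beta(\sqrt\mu+\mathsf u_*)$. For small $c$, this gives $\mathsf u_*\le C\sqrt\mu$.

For the other coordinates, we show by induction on $r$, for all $p\ge2$ simultaneously, that
$$
\mathsf u_i(p)\le C_{p,r}\big(\sqrt\mu+\beta^{\min(\kappa_i^*,r)/2}\big)\qquad\text{for all }i\le P.
$$
The case $r=0$ is $u_i\le1$. For the inductive step, Hölder's inequality bounds each product in Lemma 13 by $\prod_q\mathsf u_q(Pp)$. Inequality (9) then raises the exponent to $\min(\kappa_i^*,r+1)/2$, exactly as in Lemma 8.

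Taking $r=2^{P-1}$ and $p=2$, we obtain in both cases $\mathbb Eu_i^2\le C(\mu+\beta^{\kappa_i^*})$. By (17) and Lemma 12,
$$
\mathbb E\,\Pi_i\le C\big(1+\mu^{-1}\beta^{\kappa_i^*}\big)=C\big(1+n\beta^{\kappa_i^*-1}\big).\qquad∎
$$
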